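# Global Finite Feasibility of Sequential Convex Programming for Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential penalized convex relaxation is known to reach an exactly feasible point in finitely many rounds when it starts near the feasible set. This paper removes the proximity requirement for quadratic constraints. We give a necessary and sufficient eigenvalue condition for finite feasibility from almost every initial point, for almost all linear and constant terms. Sufficiency is obtained by decomposing all constraints jointly into one difference of convex functions. With occasional random perturbations, this decomposition solves $m\le(1-\beta)n$ Gaussian quadratic equations in $n$ unknowns exactly, from every initial point, in a number of rounds independent of $n$. This holds for every $\beta>0$, whereas no solution exists for $m>n$. When $m$ is proportional to $n$, the standard constraint-by-constraint decompositions need $\Omega(\sqrt n)$ rounds, and the parabolic relaxation needs $\Omega(\sqrt{n/\log n})$ rounds.**

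## I. Introduction

We consider the problem of finding $x\in\mathbb R^n$ such that

$$q_k(x)=0\quad k\in\mathcal E,\qquad\qquad q_k(x)\le 0\quad k\in\mathcal I, \tag{1}$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$, and $q_k(x)=\frac12x^\top A_kx+b_k^\top x+c_k$ with $A_k$ symmetric. This task is NP-hard in general, and any method that promises feasible points for nonconvex quadratically constrained programs has to solve it.

Many sequential convex methods pursue feasibility by penalizing violations [2], [3], [4]. The paper [1] lifts a difference of convex (DC) formulation and proves that a penalized relaxation returns an exactly feasible point, provided that its initial guess is close to the feasible set relative to the least singular value of the Jacobian. The papers [5], [6] obtain similar local guarantees for semidefinite and parabolic relaxations. The papers [7], [8] prove exactness of a single semidefinite relaxation in certain random models. For fully Gaussian equations, [8] treats a fixed number of constraints. These results do not say when repeated relaxation succeeds from a distant point, or how many rounds it needs.

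In this paper, we address both questions for the algorithm of [1]. Theorem 1 characterizes the quadratic parts for which finite feasibility is global. Theorem 2 bounds the number of rounds under a curvature condition, and allows the Jacobian to be singular on the feasible set. Theorem 3 gives a dimension-free bound for Gaussian systems at every ratio $m/n$ below the satisfiability threshold. Theorem 4 shows that the customary decompositions and small-block relaxations need polynomially many rounds on the same systems. The practical importance of the decomposition was observed in [10]. Here it separates $O(1)$ rounds from $\Omega(\sqrt n)$ rounds.

The closest work on random systems is by Montanari and Subag [9]. Their Hessian descent follows negative curvature in the kernel of the Jacobian, and finds an approximate zero in polynomially many steps even when $n-m$ is of order $\sqrt{n\log n}$. We use the same geometric property and do not enlarge their range of polynomial-time solvability. Our subject is exactness and round complexity of convex relaxation.

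Other ingredients also have precedents. Index conditions guarantee regular zeros of quadratic maps in geometric control [11]. Unsquared residual norms are used in [12], [13], and finite termination of proximal methods at sharp minima is classical [14]. We adapt the stable manifold argument of [15] and the comparison of two perturbed runs from [16]. Dimension-free descent due to many negative directions appears in [17]. Approximation of the semidefinite cone by small blocks is studied in [18], [19].

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\sigma_i$ for the $i$th largest singular value. The feasible set of (1) is $\mathcal F$, the Jacobian of $q=(q_k)$ is $J$, and $B$ has rows $b_k^\top$. Set

$$A(y)\triangleq\sum_k y_kA_k,\qquad \mathcal Y\triangleq\{y\in\mathbb R^m\mid y_k\ge0\text{ for }k\in\mathcal I\}.$$

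A subscript $S\subseteq\{1,\dots,m\}$ selects rows. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation and Theoretical Results

Given constraints $u_i-v_i\le0$ with $u_i,v_i$ convex, weights $\mu_i>0$, and a guess $\check x$, the relaxation of [1] with zero objective is

$$\begin{aligned}\underset{x,\,a}{\text{minimize}}\quad&\|x-\check x\|^2+\sum_i\mu_i\big[a_i-v_i(\check x)-\nabla v_i(\check x)^\top(x-\check x)\big]\\ \text{subject to}\quad&u_i(x)\le a_i,\qquad v_i(x)\le a_i .\end{aligned}\tag{2}$$

At the optimum, $a_i=\max\{u_i(x),v_i(x)\}$. Solving (2) once is a *round*. The following normalization can be arranged by dividing all constraints by a common number.

**Assumption 1.** *$\|A(y)\|\le\|y\|$ for every $y\in\mathbb R^m$.*

We compare two ways of writing (1) in DC form.

**Definition 1.** *A* separate decomposition *splits each equality into two inequalities. It writes each inequality $\pm q_k\le0$ using $v=\frac12x^\top V_k^\pm x$ and $u=v\pm q_k$, where $V_k^\pm\succeq0$ and $V_k^\pm\pm A_k\succeq0$.*

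**Definition 2.** *Define the violation*

$$P(x)\triangleq\Big(\sum_{k\in\mathcal E}q_k(x)^2+\sum_{k\in\mathcal I}\max\{q_k(x),0\}^2\Big)^{1/2}=\max_{y\in\mathcal Y,\ \|y\|\le1}y^\top q(x).$$

*The* joint decomposition *is the single constraint $u-v\le0$ with $u=P+\frac12\|x\|^2$ and $v=\frac12\|x\|^2$.*

By Assumption 1, this $u$ is a maximum of convex functions. For the joint decomposition with weight $\mu$, problem (2) reduces to the strongly convex problem

$$\underset{x}{\text{minimize}}\quad P(x)+\frac1{2t}\|x-\check x\|^2,\qquad t=\frac{\mu}{2+\mu}<1. \tag{3}$$

It can be solved as a semidefinite program by replacing $xx^\top$ with $X\succeq xx^\top$ in both terms. Indeed, the excess $Y=X-xx^\top$ lowers the first term by at most $\frac12\operatorname{tr}Y$ and raises the second by $\frac1{2t}\operatorname{tr}Y$, so it vanishes at the optimum.

> **Algorithm 1** The method of [1] with the joint decomposition
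>
> **Input:** $x^0\in\mathbb R^n$ and $\mu>0$.
> For $j=1,2,\dots$, let $x^j$ solve (3) with $\check x=x^{j-1}$. Stop when $x^j\in\mathcal F$.

To state a converse, we introduce a class containing both decompositions.

**Definition 3.** *Let $\Gamma\subseteq\mathcal Y$ be compact and convex and contain a neighborhood of $0$ in $\mathcal Y$. Let $M$ be symmetric with $M+A(y)\succ0$ for all $y\in\Gamma$. The associated* penalized scheme *iterates*

$$\check x\ \mapsto\ \arg\min_x\ \Big\{\max_{y\in\Gamma}y^\top q(x)+\tfrac12(x-\check x)^\top M(x-\check x)\Big\}.$$

For a separate decomposition with any weights, $\Gamma$ is a box. For the joint decomposition, it is a ball intersected with $\mathcal Y$. The first theorem shows that Algorithm 1 has a global guarantee whenever any penalized scheme has one.

**Theorem 1.** *Fix $A_1,\dots,A_m$ satisfying Assumption 1, and consider the condition*

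$$A(y)\text{ has at least }m\text{ nonpositive eigenvalues for every }y\in\mathcal Y\setminus\{0\}. \tag{4}$$

*(a) If (4) holds, then for every $\mu>0$ and almost every $(B,c)$, Algorithm 1 reaches $\mathcal F$ in finitely many rounds from almost every $x^0$.*

*(b) If (4) fails, then for every penalized scheme there is a nonempty open set of triples $(B,c,x^0)$ on which no iterate is feasible.*

*Proof.* Deferred to Section IV. □

For example, for strictly concave inequalities, (4) holds exactly when $m\le n$. Such systems are always feasible, so the failure in (b) is not merely a matter of infeasibility. Condition (4) also holds when the $A_k$ are linearly independent and traceless and $\|A(y)\|_{\rm F}^2\ge2m\|A(y)\|^2$ for all $y$.

To count rounds, we take all constraints to be equalities with $2\le m\le n$, and we quantify the curvature.

**Assumption 2.** *There are an integer $d\ge1$ and $\gamma\in(0,1]$ with the following property. For every $x$ and every unit vector $y$, the kernel of $J(x)$ contains a $d$-dimensional subspace on which $\xi^\top A(y)\xi\le-\gamma\|\xi\|^2$.*

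This holds for all $(B,c)$ if each such $A(y)$ has $m+d$ eigenvalues at most $-\gamma$. Choose an integer $T\ge1$ and a number $\theta$ with

$$\Big(1+\frac\gamma4\Big)^T\ge\frac{10^5\,T^2}{\gamma}\sqrt{\frac nd},\qquad\theta=\frac{\gamma}{1200\,T^{3/2}}. \tag{5}$$

One can take $T=O\big(\gamma^{-1}\log\frac{2n}{\gamma d}\big)$. Algorithm 2 perturbs the guess once every $T$ rounds, without using any derivative information.

> **Algorithm 2** Perturbed sequential relaxation
>
> **Input:** $x^0\notin\mathcal F$. Set $z\leftarrow x^0$ and $\mu\leftarrow2$, and repeat the following *epoch*.
> 1. Draw $g$ uniformly from the unit ball and set $x_0\leftarrow z+\theta\sqrt{P(z)}\,g$.
> 2. For $j=1,\dots,T$, let $x_j$ solve (3) with $\check x=x_{j-1}$. Stop if $x_j\in\mathcal F$.
> 3. If $P(x_T)\le(1-\theta^2)P(z)$, set $z\leftarrow x_T$.

The next theorem restricts only the second smallest singular value of the Jacobian, and only at nearly feasible points.

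**Theorem 2.** *Let Assumptions 1 and 2 hold and put $p_0=P(x^0)$. Let $s>0$ satisfy*

$$\sigma_{m-1}(J(x))\ge s\quad\text{whenever}\quad P(x)\le s^2\ \text{ and }\ \|x-x^0\|\le6\theta^{-2}\sqrt{Tp_0}. \tag{6}$$

*Define $K=1+\big\lceil\theta^{-2}\log\max\{1,\,p_0/(\theta s)^2\}\big\rceil$. Then Algorithm 2 returns an exactly feasible point after at most $\frac43TK$ rounds in expectation. It does so within $TK$ rounds with probability at least $1-2K8^{-d}$.*

*Proof.* Deferred to Section IV. □

## III. Applications

In this section, all constraints are equalities and $\beta\in(0,1)$ is fixed. Positive constants $C$ and $\delta$ depend only on $\beta$ and may change between occurrences.

### A. Random Quadratic Systems

We consider two models.

*a) Smoothed model:* The $A_k$ are deterministic and satisfy Assumption 1. For every unit $y$, the matrix $A(y)$ has at least $m+\beta n$ eigenvalues at most $-\beta$. The entries of $B$ and $c$ are independent Gaussians of variance $\sigma^2/n$, where $\beta\le\sigma\le1$. Their means are arbitrary subject to $\|\mathbb EB\|\le1$ and $\|\mathbb Ec\|\le1$.

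*b) Gaussian model:* All entries are independent centered Gaussians, up to symmetry of the $A_k$. Their variance is $2/n$ on the diagonals of the $A_k$ and $1/n$ elsewhere. The algorithms are applied to $q/L$, where $L\ge1$ is a sufficiently large absolute constant.

**Theorem 3.** *Let $2\le m\le(1-\beta)n$. In either model, the following hold with probability at least $1-Ce^{-\delta n}$ over the data.*

*(a) Algorithm 1 reaches $\mathcal F$ in finitely many rounds from almost every $x^0$.*

*(b) For every $x^0$, Algorithm 2, with $T$ and $\theta$ depending only on $\beta$, reaches $\mathcal F$ within $C\log(2+\|x^0\|)$ rounds in expectation. It does so within this many rounds except with probability $C\log(2+\|x^0\|)e^{-\delta n}$.*

*Proof.* Deferred to Section IV. □

The range of ratios $m/n$ is sharp in the Gaussian model. For $m>n$, the image of $x\mapsto q(x)-c$ is a null set, so (1) is almost surely infeasible.

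### B. Comparison With Other Relaxations

Call a separate decomposition *spectral* if $V_k^\pm$ commutes with $A_k$. This includes adding a multiple of the identity and splitting $A_k$ into its positive and negative parts.

A *block relaxation* is specified by $N$ deterministic matrices $U_i$, each with at most $\nu$ orthonormal columns. One round returns the $x$-part of an optimal solution of

$$\begin{aligned}\underset{x,\,X}{\text{minimize}}\quad&\operatorname{tr}X-2\check x^\top x\\ \text{subject to}\quad&\tfrac12\langle A_k,X\rangle+b_k^\top x+c_k=0\quad k\le m,\\ &U_i^\top(X-xx^\top)U_i\succeq0\qquad\quad\ \ i\le N.\end{aligned}\tag{7}$$

The parabolic relaxation [6] has $\nu=1$ and $N=O(n^2)$. The following lower bounds allow the perturbations and restarts of Algorithm 2.

**Theorem 4.** *Consider the Gaussian model with $\beta n\le m\le n$ and a deterministic $x^0$. Let round $j$ use the guess $x^{i(j)}+\rho_jg_j$, where the $g_j$ are uniform in the unit ball, independent of each other and of the data. The index $i(j)<j$ and the number $\rho_j$ may depend on the data and on $g_1,\dots,g_j$. With probability tending to one as $n\to\infty$:*

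*(a) for a spectral separate decomposition with a common weight $\mu$, which may vary between rounds, none of the first $\delta\sqrt n$ rounds returns a feasible point;*

*(b) for a block relaxation, none of the first $\delta\sqrt{n/(\nu+\log N)}$ rounds returns a feasible point.*

*Proof.* Deferred to Section IV. □

## IV. Proofs

Assumption 1 gives $\|J(x)-J(x')\|\le\|x-x'\|$. Outside $\mathcal F$, the function $P$ has a locally Lipschitz gradient. Hence, if the solution $x$ of (3) is infeasible, then

$$\check x=\Psi(x)\triangleq x+t\nabla P(x). \tag{8}$$

The first lemma collects the properties of generic data. Write $P_S=\|q_S\|$.

**Lemma 1.** *For almost every $(B,c)$ and every nonempty $S$:*

*(i) $J_S(x)$ has full row rank whenever $q_S(x)=0$;*

*(ii) every critical point $x$ of $P_S$ with $P_S(x)>0$ is nondegenerate and has $q_k(x)\ne0$ for all $k\le m$;*

*(iii) there is no sequence with $\|x_j\|\to\infty$, $P_S(x_j)$ positive and bounded, and $\nabla P_S(x_j)\to0$.*

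*Proof.* Part (i) is Sard's theorem applied to $q_S-c_S$.

For fixed $x$, the map $(B,c)\mapsto(J(x),q(x))$ is an affine isomorphism. Moreover, $\nabla P_S=J_S^\top y$ with $y=q_S/P_S$. Thus $\nabla P_S\in\mathbb R^n$ and $(\nabla P_S,q_k)\in\mathbb R^{n+1}$ are submersions in $(x,B,c)$ on $\{P_S>0\}$. By parametric transversality, for almost every $(B,c)$, zero is a regular value of the first map and is not attained by the second. This proves (ii).

For (iii), fix a box $\Theta$ of parameters $(B,c)$ and a bound $\Lambda$. Let $\Theta_{R,\varepsilon}\subseteq\Theta$ be the set of parameters admitting an $x$ with

$$\|x\|=R,\qquad0<P_S(x)\le\Lambda,\qquad\|\nabla P_S(x)\|\le\varepsilon .$$

We use three standard facts of semialgebraic geometry [20]. First, $x$ can be selected as a semialgebraic function of $(R,\varepsilon,B,c)$. Let $h$ be the resulting value of $P_S$. Second, for fixed $(R,\varepsilon)$, the functions $x$ and $h$ are $C^1$ on an open subset of full measure in $\Theta_{R,\varepsilon}$. Third, on each coordinate line in parameter space, $h$ and the coordinates of $x$ have a bounded number of intervals of monotonicity, uniformly in the line, $R$, and $\varepsilon$.

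Integrating along these lines bounds the integrals of $|\partial h/\partial B_{ki}|$ and $\|\partial x/\partial B_{ki}\|$ over $\Theta_{R,\varepsilon}$ by $C_0\Lambda$ and $C_0R$, with $C_0$ independent of $R$ and $\varepsilon$. For $k\in S$, the chain rule gives

$$\frac{\partial h}{\partial B_{ki}}=y_kx_i+\nabla P_S(x)^\top\frac{\partial x}{\partial B_{ki}}.$$

Since $\sum_{k,i}|y_kx_i|\ge R$, it follows that $\operatorname{vol}\Theta_{R,\varepsilon}\le mnC_0(\Lambda/R+\varepsilon)$.

Suppose a parameter violates (iii) with bound $\Lambda$. For each $\varepsilon$, it belongs to $\Theta_{R,\varepsilon}$ for an unbounded semialgebraic set of $R$, and hence for all large $R$. By Fatou's lemma, these parameters have volume at most $mnC_0\varepsilon$. Let $\varepsilon\to0$ and take a countable union over $\Theta$ and $\Lambda$. □

*Proof of Theorem 1.* (a) Fix $(B,c)$ as in Lemma 1 and suppose that all iterates are infeasible. Optimality in (3) gives

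$$P(x^j)+\tfrac1{2t}\|x^j-x^{j-1}\|^2\le P(x^{j-1}).$$

Therefore the steps tend to zero, and $\nabla P(x^j)\to0$ by (8). At $x^j$, the value and gradient of $P$ equal those of $P_S$, where $S=\mathcal E\cup\{k\in\mathcal I\mid q_k(x^j)>0\}$. By (iii), applied to subsequences with constant $S$, the iterates are bounded.

Let $z$ be a limit along such a subsequence. If $P(z)=0$, then $q_S(z)=0$ and $J_S(z)^\top y=0$ for some unit $y$, contradicting (i). Thus $z$ is a critical point of $P_S$ with positive value. By (ii), it is nondegenerate and $P=P_S$ near $z$. Such points are isolated. A bounded sequence with vanishing steps has a connected limit set, so $x^j\to z$.

Extend $y=q_S(z)/P(z)$ by zeros to an element of $\mathcal Y$. Since $J_S(z)^\top y_S=0$, the rank of $J_S(z)$ is at most $m-1$, and

$$\nabla^2P(z)=A(y)+J_S(z)^\top J_S(z)/P(z).$$

By (4), some nonzero $\xi\in\ker J_S(z)$ has $\xi^\top A(y)\xi\le0$. The nonsingular matrix $\nabla^2P(z)$ therefore has a negative eigenvalue.

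Since $I+t\nabla^2P(z)\succ0$, the map $\Psi$ has a smooth local inverse, for which $z$ is a hyperbolic fixed point with an expanding direction. Its local stable manifold is a null set and contains $x^j$ for all large $j$. Now $x^0=\Psi^j(x^j)$, and locally Lipschitz maps preserve null sets. There are countably many choices of $z$ and $j$, so $x^0$ lies in a null set.

(b) Having fewer than $m$ nonpositive eigenvalues is an open condition that is invariant under positive scaling. It therefore holds near some $y_1\in\partial\Gamma\cap\operatorname{int}\mathcal Y$. Take $y_0\in\operatorname{int}\Gamma$ close to $y_1$. Let $y$ be a nearest point of $\partial\Gamma$ to $y_0$, and put $\rho=\|y-y_0\|$. Then $y\in\operatorname{int}\mathcal Y$, and the nonpositive eigenspace $E$ of $A(y)$ has dimension at most $m-1$.

Set $c=(y-y_0)/\rho$. The ball of radius $\rho$ about $y_0$ lies in $\Gamma$, so $c$ is an outer normal of $\Gamma$ at $y$. Also $y^\top c>0$. Otherwise $c$ would belong to the polar cone of $\mathcal Y$ while $y^\top c=0$, which is impossible for $y\in\operatorname{int}\mathcal Y$.

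Let $B=\lambda B_0$, where $B_0$ maps $E$ injectively into $y^\perp$ and vanishes on $E^\perp$. Then

$$\Phi(x)\triangleq\max_{y'\in\Gamma}y'^\top q(x)\ \ge\ y_0^\top q(x)+\rho\|q(x)\|,$$

with equality at $x=0$. At that point, the right side has gradient $B^\top y=0$ and Hessian $A(y)+\rho B^\top(I-cc^\top)B$. This is positive definite for large $\lambda$, because $I-cc^\top$ is injective on $y^\perp$. Hence $0$ is a strict local minimizer of $\Phi$ with $\Phi(0)>0$. By convexity of the subproblem, it is a fixed point of the scheme.

By strong convexity, the update is continuous in $(\check x,B,c)$. Choose $r_2$ so that $\Phi(x)>\Phi(0)$ for $0<\|x\|\le r_2$. Choose $r_1<r_2$ so that the update maps $\{\|x\|\le r_1\}$ into $\{\|x\|<r_2\}$. Finally, choose $\ell$ with $\Phi(0)<\ell<\min_{r_1\le\|x\|\le r_2}\Phi(x)$.

The inclusion, the inequalities for $\ell$, and positivity of $\Phi$ on $\{\|x\|\le r_2\}$ persist for nearby $(B,c)$. Since the scheme never increases $\Phi$, the set $\{\|x\|<r_1,\ \Phi<\ell\}$ is invariant and contains no feasible point. □

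We turn to Algorithm 2, where $t=\frac12$. Consider an epoch with base point $z$ in which $x_1,\dots,x_T$ are infeasible. Write $p=P(z)$, $p_j=P(x_j)$, and $y_j=q(x_j)/p_j$. Comparing $x_1$ with $z$ in (3), and each later iterate with its predecessor, gives

$$p_j+\sum_{i=1}^j\|x_i-x_{i-1}\|^2\le(1+\theta^2)p,\qquad\|x_j-z\|\le3\sqrt{Tp}. \tag{9}$$

Moreover, $p_1\ge\dots\ge p_T$, and (8) reads

$$J(x_j)^\top y_j=2(x_{j-1}-x_j). \tag{10}$$

The next lemma gives an exact linear recursion for the difference of two runs.

**Lemma 2.** *Consider two such runs, distinguished by a prime. Put $\Delta_j=x_j-x_j'$, and let $\bar y,\bar p,\bar J$ be the averages over the two runs of $y_j,p_j,J(x_j)$. Suppose $\bar y\ne0$, and let $\Pi$ project onto $\bar y^\perp$. Then $\Delta_j=S_j\Delta_{j-1}$, where*

$$S_j=S\big(\bar y,\ \Pi\bar J/\sqrt{2\bar p}\big),\qquad S(y,D)\triangleq\big(I+\tfrac12A(y)+D^\top D\big)^{-1}.$$

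*Furthermore, let $Q(D)=(I+D^\top D)^{-1}$. For $\|y\|,\|y'\|\le1$ and $\lambda>0$,*

$$\|S(y,D)-S(y',D')\|\le4\|Q(D)-Q(D')\|+2\|y-y'\|, \tag{11}$$

$$\|Q(D)-Q(D')\|\le\|D-D'\|,\qquad\|Q(D)-Q(\sqrt\lambda D)\|\le|\lambda-1|. \tag{12}$$

*Proof.* Since $q$ is quadratic,

$$\bar J\Delta_j=q(x_j)-q(x_j')=\bar p\,(y_j-y_j')+(p_j-p_j')\bar y.$$

The vector $y_j-y_j'$ is orthogonal to $\bar y$, so it equals $\Pi\bar J\Delta_j/\bar p$. Subtracting the two instances of (10) gives

$$2(\Delta_{j-1}-\Delta_j)=A(\bar y)\Delta_j+\bar J^\top(y_j-y_j'),$$

which is the recursion.

With $H=\frac12A(y)$ and $Q=Q(D)$, we have $S=(I+QH)^{-1}Q=Q(I+HQ)^{-1}$. Hence

$$S-S'=(I+QH)^{-1}\big[Q-Q'+Q(H'-H)Q'\big](I+H'Q')^{-1}.$$

Both inverses have norm at most $2$, which proves (11). The first part of (12) follows from

$$Q-Q'=Q\big[(D'-D)^\top D'+D^\top(D'-D)\big]Q'$$

and $\|DQ(D)\|\le\frac12$. The second follows by diagonalizing $D^\top D$. □

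The following lemma shows that one perturbation handles both infeasible saddle points and singular solutions.

**Lemma 3.** *Fix $z\notin\mathcal F$.*

*(a) The probability that the epoch neither stops nor passes the test in Step 3 is at most $8^{-d}$.*

*(b) If $p\le(\theta s)^2$ and $\sigma_{m-1}(J(z))\ge s$, the probability that the epoch does not stop is at most $2\cdot8^{-d}$.*

*Proof.* Put $\varepsilon=3\theta\sqrt T=\gamma/(400T)$ and $J_0=J(z)$. Call a run *bad* if it belongs to the event being bounded. Set $\varrho=\sqrt p$ in case (a) and $\varrho=s$ in case (b). For a bad run, the sum in (9) is at most $2\theta^2p$ in case (a) and at most $2p$ in case (b). Together with (10), this gives

$$\|x_j-z\|\le\varepsilon\varrho,\qquad\|J(x_j)^\top y_j\|\le\varepsilon\varrho\qquad(1\le j\le T). \tag{13}$$

*Step 1: the multipliers are nearly constant.* In case (a), put $y_*=q(z)/p$. We have $|p_j-p|\le\theta^2p$. Expanding $y_j^\top q$ about $x_j$ gives

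$$p\,y_j^\top y_*=y_j^\top q(z)\ge p_j-\tfrac32\varepsilon^2p\ge(1-2\varepsilon^2)p.$$

Hence $\|y_j-y_*\|\le2\varepsilon$.

In case (b), let $y_*$ be a left singular vector for $\sigma_m(J_0)$. By (13), $\|J_0^\top y_j\|\le2\varepsilon s$. Thus $\sigma_m(J_0)\le2\varepsilon s$, and $y_j$ is within $3\varepsilon$ of $y_*$ or $-y_*$. The sign is constant along the run, because (10) gives

$$y_{j+1}^\top q(x_j)\ge p_{j+1}+\tfrac32\|x_j-x_{j+1}\|^2>0.$$

It suffices to bound the probability for each sign by $8^{-d}$. Replacing $y_*$ by $-y_*$ if necessary, we restrict attention to bad runs with $\|y_j-y_*\|\le3\varepsilon$.

*Step 2: the recursion is nearly constant.* Take two such runs and put $W=\Pi\bar J$. By (13), $\|\bar J-J_0\|\le\varepsilon\varrho$ and $\|\bar J^\top\bar y\|\le2\varepsilon\varrho$. Since $\|\bar y\|\ge\frac12$, it follows that

$$\|W-J_0\|\le5\varepsilon\varrho.$$

Let $D=W/\sqrt{2\bar p}$ and $D_*=W_*/\sqrt{2p}$, where $W_*=J_0$ in case (a) and $W_*=(I-y_*y_*^\top)J_0$ in case (b). We claim that $\|Q(D)-Q(D_*)\|\le8\varepsilon$.

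In case (a), (12) gives the bound $\theta^2+5\varepsilon/\sqrt2$, which is enough.

In case (b), $\|W-W_*\|\le7\varepsilon s$. Both matrices have rank at most $m-1$, while $\sigma_{m-1}(W_*)\ge s$ and $\sigma_{m-1}(W)\ge s/2$. Their kernel projectors $Z$ and $Z_*$ thus have equal rank, and

$$\|Z-Z_*\|=\|(I-Z_*)Z\|\le\|(W_*-W)Z\|/s\le7\varepsilon.$$

Since $\bar p\le2p\le2\theta^2s^2$, we also have $\|Q(D)-Z\|\le16\theta^2$ and $\|Q(D_*)-Z_*\|\le2\theta^2$. The claim follows.

The matrix $S_*=S(y_*,D_*)$ does not depend on the two runs. By (11),

$$\|S_j-S_*\|\le38\varepsilon\le\kappa\triangleq\gamma/(8T).$$

*Step 3: two bad runs separate.* The matrix $D_*$ vanishes on $\ker J_0$. By Assumption 2, $S_*$ therefore has $d$ eigenvalues at least $1+\gamma/2$. Let $U$ be the span of corresponding eigenvectors.

Suppose $0\ne\Delta_0\in U$, and put $r_j=\|\Delta_j\|/\|\Delta_{j-1}\|$. Then $r_1\ge1+\gamma/2-\kappa$. By symmetry of $S_j$,

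$$\|\Delta_j\|^2=\Delta_{j-1}^\top S_j\Delta_j\le\|\Delta_{j-1}\|\big(\|\Delta_{j+1}\|+2\kappa\|\Delta_j\|\big).$$

Thus $r_{j+1}\ge r_j-2\kappa$, and $r_j\ge1+\gamma/4$ for all $j\le T$. On the other hand, $\|\Delta_T\|\le6\sqrt{Tp}$ by (9). Using (5), the two perturbations satisfy

$$\|g-g'\|\le\frac{6\sqrt T}{\theta}\Big(1+\frac\gamma4\Big)^{-T}\le0.072\sqrt{d/n}.$$

So the set of bad $g$ meets each translate of $U$ within a ball of this radius. Let $v_i$ be the volume of the unit ball of $\mathbb R^i$. The unit ball of $\mathbb R^n$ contains a product of balls of radii $\sqrt{d/n}$ and $\sqrt{1-d/n}$, which gives $v_dv_{n-d}/v_n\le(en/d)^{d/2}$. By Fubini's theorem, the probability is at most $(0.072\sqrt e)^d\le8^{-d}$. □

*Proof of Theorem 2.* Each change of $z$ moves it by at most $3\sqrt{TP(z)}$ and multiplies $P(z)$ by at most $1-\theta^2$. Summing the geometric series shows that every base point lies in the ball in (6). After at most $K-1$ changes, $P(z)\le(\theta s)^2$.

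While $P(z)>(\theta s)^2$, call an epoch successful if it stops or changes $z$. Afterwards, call it successful if it stops. At most $K$ successes are needed. By Lemma 3, each epoch fails with conditional probability at most $2\cdot8^{-d}\le\frac14$. Both conclusions follow. □

For the random models, we may assume that $n$ is large. We use standard net, norm, and concentration estimates for Gaussian matrices [21], [22]. Except with probability $Ce^{-\delta n}$,

$$\|B\|\le4,\qquad\|c\|\le4,\qquad\|A(y)\|\le L\|y\|\quad\text{for all }y, \tag{14}$$

where $L$ is an absolute constant. The next two lemmas verify the hypotheses of Theorem 2.

**Lemma 4.** *Let the $A_k$ be fixed and satisfy Assumption 1, and let $2\le m\le(1-\beta)n$. Let $B,c$ have independent Gaussian entries of variance $\sigma^2/n$, with $0<\sigma\le1$. Outside an event of probability $2^{1-n}$, if $\|B\|\le4$, then for all $R\in\{1,2,4,\dots\}$,*

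$$\|x\|\le R,\ \ P(x)\le s_R\quad\Longrightarrow\quad\sigma_{m-1}(J(x))\ge s_R,$$

*where $s_R=(\sigma/(2C_1R))^{5/\beta}$ and $C_1\ge1$ is an absolute constant.*

*Proof.* Write $s=s_R$. A violation provides a point $x$ with $P(x)\le s$ and orthonormal $y_1,y_2$ with $\|J(x)^\top y_i\|\le s$. On the ball, $\|J\|\le5R$. Take nets of mesh $s/(5R)$ for the ball and for the set of orthonormal pairs. Some net triple then satisfies $P(x)\le3s$ and $\|J(x)^\top y_i\|\le3s$. There are at most $(C_2R^2/s)^n(C_2R/s)^{2m}$ net triples, with $C_2$ absolute.

For $k\le n$, a Gaussian vector in $\mathbb R^k$ with covariance $\sigma^2I/n$ lies in a given ball of radius $3s$ with probability at most $e^{n/2}(3s/\sigma)^k$. Apply this to $c$, conditionally on $B$, and then to the independent vectors $B^\top y_1$ and $B^\top y_2$. The union bound is at most

$$(C_1R/\sigma)^{4n}\,s^{n-m}\le(2R)^{-n}.$$

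Summing over $R$ completes the proof. □

**Lemma 5.** *In the Gaussian model with $m\le(1-\beta)n$, except with probability $Ce^{-\delta n}$, Assumption 2 holds with $d\ge\delta n$ and $\gamma\ge\delta$.*

*Proof.* For a unit vector $w=(w_0,w')\in\mathbb R^{1+n}$, let $J_w$ have rows $(w_0b_k+A_kw')^\top$. Every $J(x)$ is a positive multiple of some $J_w$.

Fix $w$, a unit vector $y$, and a hyperplane $H\perp w'$. The restriction of $J_w$ to $H$ has independent $\mathcal N(0,1/n)$ entries. The compression of $A(y)$ to $H$ is independent of $J_w$.

Put $\ell=\lfloor\beta n/2\rfloor$ and $a=\sqrt{\ell/n}$. Conditionally on $J_w$, compress $A(y)$ to an $\ell$-dimensional subspace of $H\cap\ker J_w$. The result is a Gaussian orthogonal ensemble matrix with off-diagonal variance $1/n$. By the semicircle law, with probability at least $\frac12$ it has at least $\ell/6$ eigenvalues below $-a$. Also, $\sigma_m(J_w|_H)\ge\beta/3$ with probability at least $\frac12$.

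For either ensemble, Gaussian concentration bounds the probability of lying at Frobenius distance at least $\tau$ from an event of probability at least $\frac12$ by $e^{-n\tau^2/4}$. Ordered eigenvalues and singular values are 1-Lipschitz from the Frobenius norm to the Euclidean norm. Therefore, except with probability $2e^{-\delta n^2}$:

- $\ker J_w$ contains a subspace of dimension at least $\ell/8$ on which $\xi^\top A(y)\xi\le-\frac a2\|\xi\|^2$;
- at most $\ell/16$ of the $m$ singular values of $J_w$ are below $\beta/4$.

For fixed $\eta>0$, a union bound gives both properties on an $\eta$-net of pairs $(w,y)$, since this net has $e^{O(n)}$ points.

Now take any $(w,y)$ and a nearest net pair. By (14), the corresponding matrices differ by $O(\eta)$ in norm. For small $\eta$, at most $\ell/16$ singular values of $J_w$ are below $\beta/8$. Intersect the subspace belonging to the net pair with the orthogonal complement of the corresponding right singular vectors.

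The intersection has dimension at least $\ell/16$. Its unit vectors satisfy $\|J_w\xi\|=O(\eta)$, so they lie within $O(\eta/\beta)$ of $\ker J_w$. Choose $\eta$ small in terms of $\beta$ and project onto $\ker J_w$. This preserves the dimension and gives a subspace on which $\xi^\top A(y)\xi\le-\frac a4\|\xi\|^2$. □

*Proof of Theorem 3.* In the smoothed model, Assumption 2 holds with $d\ge\beta n$ and $\gamma=\beta$ by counting dimensions. In the Gaussian model, Assumptions 1 and 2 hold for $q/L$ by (14) and Lemma 5. Hence $T$ and $\theta$ can be chosen in terms of $\beta$ alone.

The proof of Theorem 1(a) used (4) only to find a nonpositive direction of $A(y)$ in the kernel of the Jacobian. Assumption 2 supplies one. Lemma 1 applies almost surely, which proves (a).

For (b), (14) gives $p_0\le C(1+\|x^0\|)^2$. The ball in (6) is therefore contained in a ball about the origin of dyadic radius $R\le C(1+\|x^0\|)$. Lemma 4 gives (6) with $s=s_R$. In the Gaussian model, it is applied conditionally on the $A_k$, with $\sigma=1/L$. Thus $K\le C\log(2+\|x^0\|)$, and Theorem 2 applies. □

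The last lemma shows that a block relaxation can absorb any residual at a small cost.

**Lemma 6.** *In the setting of Theorem 4(b), suppose $\omega\triangleq\sqrt{(\nu+\log N)/n}\le1$. With probability tending to one, every $r\in\mathbb R^m$ admits a symmetric $Y$ with*

$$\langle A_k,Y\rangle=r_k\ \ (k\le m),\qquad U_i^\top YU_i\succeq0\ \ (i\le N),\qquad\operatorname{tr}Y\le C\omega\|r\|.$$

*Proof.* Put $a=2\sqrt\nu+2\sqrt{\log(40N)}$. Let $\mathcal C$ be the compact convex set of symmetric $Z$ with

$$\|U_i^\top ZU_i\|\le a\ \ (i\le N),\qquad\|Z\|_{\rm F}\le2n,\qquad|\operatorname{tr}Z|\le n.$$

Define $h(y)=\max_{Z\in\mathcal C}\langle A(y),Z\rangle$ and fix a unit $y$. With probability at least $\frac12$, the matrix $Z=\sqrt nA(y)$ belongs to $\mathcal C$ and has $\|Z\|_{\rm F}\ge n/2$. Here we use $\mathbb P(\|U_i^\top ZU_i\|>2\sqrt\nu+\tau)\le2e^{-\tau^2/4}$. Hence the median of $h(y)$ is at least $n^{3/2}/4$.

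As a function of $A(y)$, the quantity $h(y)$ is $2n$-Lipschitz in the Frobenius norm. Thus $h(y)\ge n^{3/2}/8$ except with probability $e^{-n^2/1024}$. On (14), $h$ is $2Ln^{3/2}$-Lipschitz in $y$. A net of constant mesh then gives $h(y)\ge n^{3/2}/16$ for all unit $y$.

Consequently, the image of $\mathcal C$ under $Z\mapsto(\langle A_k,Z\rangle)_k$ contains the centered ball of radius $n^{3/2}/16$. The image of $aI$ has norm $O(a\sqrt n)=O(n)$ with high probability. Hence the image of $aI+\mathcal C$ contains the centered ball of radius $n^{3/2}/32$. Every member of $aI+\mathcal C$ satisfies the block constraints and has trace at most $(a+1)n$. Rescaling proves the lemma. □

*Proof of Theorem 4.* Let $\omega=n^{-1/2}$ in case (a), and let $\omega$ be as in Lemma 6 in case (b). Put $K=\lfloor\delta/\omega\rfloor\le\sqrt n$. We may assume $\omega\le\delta$, since otherwise there is nothing to prove. We first show that every round, with $\Delta=x-\check x$, satisfies

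$$\|\Delta\|^2\le C\omega\|q(x)-q(\check x)\|. \tag{15}$$

In case (a), $V_k=V_k^++V_k^-$ commutes with $A_k$ and dominates $\pm A_k$. Hence $V_k\succeq|A_k|\succeq A_k^2/L$. For a fixed unit $\xi$, a chi-square estimate gives $\sum_k\|A_k\xi\|^2\ge3m/4$, with failure probability exponentially small in $mn$. A net and (14) then yield $\sum_kA_k^2\succeq\frac m2I$. Comparing $x$ with $\check x$ in (2), we obtain

$$\frac m{4L}\|\Delta\|^2\le\frac12\sum_k\Delta^\top V_k\Delta\le\sum_k\big(|q_k(\check x)|-|q_k(x)|\big)\le\sqrt m\,\|q(x)-q(\check x)\|.$$

In case (b), take $Y$ from Lemma 6 with $r=2(q(x)-q(\check x))$. If $(x,X)$ is optimal in (7), then $(\check x,\ \check x\check x^\top+X-xx^\top+Y)$ is feasible. Comparing the two objective values gives $\|\Delta\|^2\le\operatorname{tr}Y$. This proves (15) in both cases.

By (14), $\|q(x)-q(\check x)\|\le C(1+\|\check x\|+\|\Delta\|)\|\Delta\|$. For small $\delta$, (15) therefore implies

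$$\|x-\check x\|\le C\omega(1+\|\check x\|). \tag{16}$$

For $i<j$, the vector $g_j$ is independent of $x^i$. With probability tending to one, the squared cosine of their angle is at most $10\log n/n$ for all $i<j\le K$. Adding any multiple of $g_j$ then leaves the norm of $x^i$ at least $1-10\log n/n$ times its original value.

Follow the chain of guesses leading from $x^0$ to $x^j$, where $j\le K$. For small $\delta$ and large $n$, we have $[(1-C\omega)(1-10\log n/n)]^K\ge\frac12$. By (16), each guess in the chain thus satisfies $1+\|\check x\|\le2(1+\|x^j\|)$. With $\mathcal L=\operatorname{span}\{x^0,g_1,\dots,g_K\}$, summing (16) gives

$$\operatorname{dist}(x^j,\mathcal L)\le2C\delta\,(1+\|x^j\|). \tag{17}$$

Finally, consider the homogenized map

$$\hat q_k(w)=\tfrac12w'^\top A_kw'+w_0b_k^\top w'+c_kw_0^2.$$

For a fixed unit $w$, its coordinates are independent centered Gaussians of variance at least $1/(2n)$. So $\|\hat q(w)\|\ge\sqrt\beta/2$, with failure probability exponentially small in $n$. By (14), $\hat q$ has a bounded Lipschitz constant on the unit ball.

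The space $\mathbb R\times\mathcal L$ is independent of the data and has dimension at most $\sqrt n+2$. A net therefore gives $\|\hat q\|\ge\sqrt\beta/4$ on its unit sphere. It follows that every $x\in\mathcal F$ satisfies $\operatorname{dist}(x,\mathcal L)\ge\delta_1(1+\|x\|)$, where $\delta_1>0$ depends only on $\beta$. Choosing $\delta<\delta_1/(2C)$, we conclude from (17) that $x^j\notin\mathcal F$. □

## V. Conclusion

For quadratic constraints, the eigenvalue condition (4) determines exactly when finite feasibility of sequential penalized relaxation is global for generic linear and constant terms. On Gaussian systems, the joint decomposition reaches exact feasibility in a dimension-free number of rounds at every ratio $m/n<1$. Spectral separate decompositions with a common weight, and small-block relaxations, need polynomially many rounds on the same systems.

The quantitative upper bound uses random perturbations of the guess. For the unperturbed method we prove finite termination, and a dimension-free bound remains open. The results concern feasibility and make no claim about the objective value of the point obtained.
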